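\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newcommand{\ve}{{\bf e}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vw}{{\bf w}}
\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\one}{{\bf 1}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{Sum of Squares Decompositions of Symmetric Biquadratic Forms by Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Cui and Qi proved that a positive semi-definite (PSD) biquadratic form which is symmetric in each of its two sets of variables is a sum of squares (SOS). They later showed that symmetry in one set is enough. We prove both theorems in a few lines, by evaluating the form at two vectors. The proof uses no M-eigenvalues, no Gram matrix and no reduction to monic forms. The tetrahedron of PSD monic symmetric forms follows from the same identity. As an application, we show that the largest SOS rank of a $3\times3$ PSD symmetric biquadratic form is six, rather than at most five as conjectured.

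\medskip

\textbf{Keywords.} Biquadratic forms, symmetric forms, sum-of-squares, positive semi-definiteness, SOS rank.

\medskip

\textbf{AMS subject classifications.} 11E25, 14P10, 15A69.
\end{abstract}

\section{Introduction}

Writing a polynomial as a sum of squares is the most direct way to certify that it is nonnegative. Since Hilbert \cite{Hi88}, it has been known that such a certificate need not exist, and so one looks for classes of polynomials in which it always does.

An $m\times n$ \textbf{biquadratic form} is a real polynomial
\[
P(\vx,\vy)=\sum_{i,k=1}^m\sum_{j,l=1}^n a_{ijkl}x_ix_ky_jy_l,
\qquad \vx\in\R^m,\ \vy\in\R^n .
\]
We call $P$ \textbf{PSD} if it takes no negative value, and \textbf{SOS} if it is a sum of squares of bilinear forms. In the latter case, the least number of squares needed is its \textbf{SOS rank}. Calder\'on \cite{Ca73} showed that PSD implies SOS when $n=2$, and Choi \cite{Ch75} showed that this fails for $m=n=3$.

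Permutation symmetry restores the implication in all dimensions. The main theorem of Xu, Cui and Qi \cite[Theorem 4.5]{XCQ25} states that \textbf{every PSD symmetric biquadratic form is SOS}. Qi, Cui and Xu \cite[Theorem 4.1]{QCX26} extended it to forms that are symmetric in $\vx$ alone. Both proofs first derive a PSD criterion for monic forms by classifying their M-eigenvalues.

This paper shows that no such criterion is needed. The quantities that have to be nonnegative are themselves values of $P$. We obtain the following.
\begin{enumerate}
\item A short, self-contained proof of both theorems (Theorem \ref{thm:main}).
\item An SOS formula for a symmetric form in terms of four of its values, which yields the inequalities and the tetrahedron of \cite{XCQ25} (Corollaries \ref{cor:four} and \ref{cor:tetra}).
\item A counterexample to the SOS rank conjecture of \cite{XCQ25}, together with the sharp bound (Proposition \ref{prop:rank}).
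\end{enumerate}

Section 2 reviews the earlier arguments and proves these results. The proof of the main theorem is contained entirely in Subsection \ref{sec:proof}. Section 3 collects some remarks.

We write $\one$ for the all-ones vector and $\ve_i$ for the $i$th coordinate vector.

\section{Symmetric Biquadratic Forms}

\begin{Def}
A biquadratic form is \textbf{$x$-symmetric} if every permutation of $x_1,\dots,x_m$ leaves it unchanged. It is \textbf{symmetric} if, in addition, every permutation of $y_1,\dots,y_n$ leaves it unchanged.
\end{Def}

If $m=1$, then $P=x_1^2P(1,\vy)$, and a PSD form is SOS because $P(1,\vy)$ is a nonnegative quadratic form. The case $n=1$ is the same. We therefore take $m,n\ge2$.

\subsection{Background and Earlier Proofs}

The proof in \cite{XCQ25} scales a symmetric form to be monic and lists its M-eigenvalues case by case. It then finds the vertices of the resulting polyhedron, decomposes each vertex into squares, and concludes by convexity.

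The closest work to ours is \cite{QCX26}, whose proof has three steps. An M-eigenvalue analysis shows that two $n\times n$ matrices $Q$ and $R$ attached to a PSD monic $x$-symmetric form are PSD (Theorem 2.3 there). An $mn\times mn$ Gram matrix is built from them and shown to be PSD (Theorem 2.5). Finally, general forms are reduced to monic ones, with a gradient argument when some diagonal coefficients vanish (Theorem 4.1).

Our ingredients are known. The two forms $S$ and $D$ used below give the standard decomposition of a symmetric quadratic form; see Gatermann and Parrilo \cite[Example 8.1]{GP04}. Their products are, up to scale, the vertex forms of \cite[Proposition 4.4]{XCQ25}. For monic forms, our decomposition agrees with the one obtained from the Gram matrix in \cite{QCX26}, since
\[
P(\one,\vy)=m\,\vy^\top R\vy,\qquad P(\ve_1-\ve_2,\vy)=2\,\vy^\top Q\vy .
\]
What we add is the derivation: finding the coefficients by evaluating $P$ makes all three of the steps above unnecessary.

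\subsection{PSD Implies SOS}\label{sec:proof}

Let $\vu=\ve_1-\ve_2\in\R^m$, and put
\begin{align*}
S(\vx)&=\Bigl(\sum_i x_i\Bigr)^2=\sum_i x_i^2+2\sum_{i<k}x_ix_k,\\
D(\vx)&=\sum_{i<k}(x_i-x_k)^2=(m-1)\sum_i x_i^2-2\sum_{i<k}x_ix_k .
\end{align*}

\begin{Thm}\label{thm:main}
Every $x$-symmetric biquadratic form $P$ satisfies
\begin{equation}\label{eq:main}
P(\vx,\vy)=\frac{1}{m^2}\,S(\vx)\,P(\one,\vy)+\frac{1}{2m}\,D(\vx)\,P(\vu,\vy).
\end{equation}
If $P$ is PSD, then it is SOS. In particular, every PSD symmetric biquadratic form is SOS.
\end{Thm}

\begin{proof}
View $P$ as a quadratic form in $\vx$ whose coefficients are quadratic forms in $\vy$. By symmetry, the monomials $x_i^2$ share one coefficient, and the monomials $x_ix_k$ with $i<k$ share another. Since $\sum_i x_i^2=(S+D)/m$ and $2\sum_{i<k}x_ix_k=S-(S+D)/m$, there are quadratic forms $q$ and $r$ such that
\[
P(\vx,\vy)=S(\vx)\,q(\vy)+D(\vx)\,r(\vy).
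\]
The pair $(S,D)$ equals $(m^2,0)$ at $\vx=\one$ and $(0,2m)$ at $\vx=\vu$. Hence $P(\one,\vy)=m^2q(\vy)$ and $P(\vu,\vy)=2m\,r(\vy)$, which is \eqref{eq:main}.

If $P$ is PSD, then $q$ and $r$ are nonnegative quadratic forms, and so are sums of squares of linear forms in $\vy$. By definition, $S$ and $D$ are sums of squares of linear forms in $\vx$. Multiplying out $Sq+Dr$ gives a sum of squares of bilinear forms.
\end{proof}

\subsection{Explicit Decompositions and the PSD Cone}

For a symmetric form, the squares can be written down without diagonalizing $q$ and $r$. Write $S_x,D_x$ for $S(\vx),D(\vx)$, and $S_y,D_y$ for the corresponding forms in the $n$ variables $\vy$. Let $\vv=\ve_1-\ve_2\in\R^n$.

\begin{Cor}\label{cor:four}
Every symmetric biquadratic form $P$ satisfies
\begin{equation}\label{eq:four}
P=\frac{P(\one,\one)}{m^2n^2}\,S_xS_y+\frac{P(\one,\vv)}{2m^2n}\,S_xD_y
+\frac{P(\vu,\one)}{2mn^2}\,D_xS_y+\frac{P(\vu,\vv)}{4mn}\,D_xD_y .
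\end{equation}
Thus $P$ is PSD if and only if these four values of $P$ are nonnegative, and then \eqref{eq:four} is an SOS decomposition.
\end{Cor}

\begin{proof}
Apply \eqref{eq:main} in $\vx$ and then in $\vy$. Each of the four products is SOS.
\end{proof}

Following \cite{XCQ25}, a symmetric form is \textbf{monic} if the coefficient of $x_1^2y_1^2$ is $1$, that is, if
\[
P=\sum_{i,j}x_i^2y_j^2+a\sum_{i\ne k}\sum_j x_ix_ky_j^2
+b\sum_i\sum_{j\ne l}x_i^2y_jy_l+c\sum_{i\ne k}\sum_{j\ne l}x_ix_ky_jy_l .
\]

\begin{Cor}[{\cite[Theorems 4.2 and 4.3]{XCQ25}}]\label{cor:tetra}
A monic symmetric biquadratic form is PSD if and only if
\begin{align*}
1+(m-1)a+(n-1)b+(m-1)(n-1)c&\ge0, & 1-b+(m-1)(a-c)&\ge0,\\
1-a+(n-1)(b-c)&\ge0, & 1-a-b+c&\ge0 .
\end{align*}
These inequalities describe the tetrahedron with vertices $(a,b,ab)$, where $a\in\{1,-\frac1{m-1}\}$ and $b\in\{1,-\frac1{n-1}\}$.
\end{Cor}

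\begin{proof}
The left-hand sides are $P(\one,\one)/(mn)$, $P(\one,\vv)/(2m)$, $P(\vu,\one)/(2n)$ and $P(\vu,\vv)/4$, so the criterion is Corollary \ref{cor:four}. The four products of $S_x$ or $D_x/(m-1)$ with $S_y$ or $D_y/(n-1)$ are monic, and their parameters are the stated points. They are linearly independent, because each is nonzero at exactly one of the four evaluation points, a different one for each product. By \eqref{eq:four}, the PSD symmetric forms are their nonnegative combinations. Such a combination is monic exactly when its weights add up to $1$.
\end{proof}

Theorem 4.2 of \cite{XCQ25} also lists the condition $1-ab/c\ge0$ when $c\ne0$, $a/c\in[1-n,1)$ and $b/c\in[1-m,1)$. It holds for every PSD form, because $1-ab/c$ is the value of $P$ at unit vectors with $S_x=1-b/c$ and $S_y=1-a/c$.

\subsection{The SOS Rank in the $3\times3$ Case}

Conjecture 4.7 of \cite{XCQ25} asserts that five squares suffice for every $3\times3$ PSD symmetric form. Formula \eqref{eq:four} lets us decide this. The lower bound below compares coefficient vectors, as is done for a non-symmetric form in \cite[Theorem 5.3]{QCX26}.

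\begin{Prop}\label{prop:rank}
Every $3\times3$ PSD symmetric biquadratic form has SOS rank at most six. Equality holds for
\[
F=9\,\|\vx\|^2\|\vy\|^2-(x_1+x_2+x_3)^2(y_1+y_2+y_3)^2 .
\]
\end{Prop}

\begin{proof}
Since $S_x+D_x=3\|\vx\|^2$, and $S_x,D_x$ have ranks one and two, there are linear coordinates $s_1,s_2,s_3$ with $S_x=s_1^2$ and $D_x=s_2^2+s_3^2$. Choose $t_1,t_2,t_3$ in the same way for $\vy$.

For the upper bound, write $P=\alpha S_xS_y+\beta S_xD_y+\gamma D_xS_y+\delta D_xD_y$ with nonnegative coefficients. If $\delta=0$, this is a sum of five squares. Otherwise,
\[
P=\begin{cases}
(\beta S_x+\delta D_x)\bigl(\frac{\gamma}{\delta}S_y+D_y\bigr)+\bigl(\alpha-\frac{\beta\gamma}{\delta}\bigr)S_xS_y, & \text{if }\alpha\delta\ge\beta\gamma,\\[4pt]
\bigl(\frac{\alpha}{\gamma}S_x+D_x\bigr)(\gamma S_y+\delta D_y)+\bigl(\beta-\frac{\alpha\delta}{\gamma}\bigr)S_xD_y, & \text{if }\alpha\delta<\beta\gamma.
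\end{cases}
\]
In each line, the first term is a product of two sums of three squares, hence a sum of four squares by Lagrange's identity. The second term needs at most two squares.

For the lower bound, note that $F=\sum_{(i,j)\ne(1,1)}s_i^2t_j^2$. Suppose that $F=\|\sum_{i,j}s_it_j\vw_{ij}\|^2$ with $\vw_{ij}\in\R^5$. Comparing coefficients shows that $\vw_{11}={\bf 0}$, that the other $\vw_{ij}$ are unit vectors, and that
\begin{equation}\label{eq:orth}
\vw_{ij}\cdot\vw_{kl}+\vw_{il}\cdot\vw_{kj}=0\qquad\text{for }(i,j)\ne(k,l).
\end{equation}
Hence distinct vectors in one row or one column of the array $(\vw_{ij})$ are orthogonal. Taking $(i,j)=(1,1)$ shows that the planes $U=\operatorname{span}(\vw_{12},\vw_{13})$ and $V=\operatorname{span}(\vw_{21},\vw_{31})$ are orthogonal.

Rotations of $(s_2,s_3)$ and of $(t_2,t_3)$ preserve $F$, $U$ and $V$. Rotate $(s_2,s_3)$ so that $\vw_{32}\cdot\vw_{13}=0$. By \eqref{eq:orth}, both $\vw_{32}$ and $\vw_{33}$ are then orthogonal to $U$, and this property survives any rotation of $(t_2,t_3)$. Now rotate $(t_2,t_3)$ so that $\vw_{23}\cdot\vw_{31}=0$. Then $\vw_{23}$ and $\vw_{33}$ are orthogonal to $V$.

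Thus $\vw_{12},\vw_{13},\vw_{21},\vw_{31},\vw_{33}$ form an orthonormal basis of $\R^5$. Each of $\vw_{32}$ and $\vw_{23}$ is orthogonal to four of these basis vectors, which forces $\vw_{32}=\pm\vw_{21}$ and $\vw_{23}=\pm\vw_{12}$. By \eqref{eq:orth},
\[
|\vw_{22}\cdot\vw_{31}|=|\vw_{21}\cdot\vw_{32}|=1,\qquad
|\vw_{22}\cdot\vw_{13}|=|\vw_{23}\cdot\vw_{12}|=1 .
\]
This gives $\|\vw_{22}\|^2\ge2$, a contradiction.
\end{proof}

\section{Further Remarks}

The proof of Theorem \ref{thm:main} rests on one fact: the symmetric quadratic forms are spanned by two sums of squares, each of which vanishes at a point where the other does not. This is an elementary counterpart of Stinespring's theorem \cite{St55} that a positive map on a commutative $C^*$-algebra is completely positive. Since $S$ has rank $1$ and $D$ has rank $m-1$, the proof also bounds the SOS rank by $\operatorname{rank}q+(m-1)\operatorname{rank}r$. This is the bound of \cite[Theorem 2.7]{QCX26}, here obtained directly for forms that need not be monic.

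The paper \cite{XCQ25} contains a separate result, its Theorem 2.1, on diagonally dominated symmetric biquadratic tensors. List the products $x_iy_j$ as $z_1,\dots,z_{mn}$. The hypothesis then says that $P=\sum_{g,h}M_{gh}z_gz_h$, where the symmetric matrix $M=(a_{ijkl})$ satisfies $M_{gg}\ge\sum_{h\ne g}|M_{gh}|$. The SOS property follows from the classical identity
\[
P=\sum_g\Bigl(M_{gg}-\sum_{h\ne g}|M_{gh}|\Bigr)z_g^2
+\sum_{g<h}|M_{gh}|\bigl(z_g+\operatorname{sgn}(M_{gh})\,z_h\bigr)^2 .
\]
This is the argument of \cite{XCQ25} with its coefficients written out, and we claim no novelty for it.

\end{document}
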